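# BF-Max with Extra Iterations: an Asymptotic Decoding Failure Rate Bound without Heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** BF-Max is the Bit-Flipping (BF) decoder that flips one bit of largest counter per iteration. Its Decoding Failure Rate (DFR) has been modeled under independence assumptions, with as many iterations as there are errors. We prove an unconditional asymptotic bound for $t$ random errors and $(1+\varepsilon)t$ iterations. It applies to every regular Moderate-Density Parity-Check (MDPC) matrix with a nearly optimal second singular value and subpolynomial column intersections. If the matrix has $r$ rows, column weight $v$ and maximum column intersection $\mu$, and $\varepsilon r/v\le t\le(\frac14-\varepsilon)(r/v)\ln v$, then the DFR is at most $\exp(-\Omega(v\ln v/\mu))$.

For the double-circulant codes of BIKE with $v,t=\Theta(\lambda)$, this gives DFR at most $2^{-\lambda}$ at block size $r=O(\lambda^2/\log\lambda)$. The guarantee holds for every key passing a polynomial-time test, and almost all keys pass. At the same parameters, $t$ iterations leave a DFR of $2^{-o(\lambda)}$. Finally, if $v=\Theta(\sqrt r)$ and $t\ge v$ lies in the range above, almost all keys have DFR $\exp(-\Theta(\sqrt r\log r))$. This is optimal among all decoders, up to the constant in the exponent.

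## I. Introduction

Cryptosystems based on Quasi-Cyclic (QC) MDPC codes [1], such as BIKE [2], decrypt with variants of Gallager's BF algorithm [3]. Decoding failures reveal information about the private key [4], and the usual chosen-ciphertext security proof needs a DFR of at most $2^{-\lambda}$ at security level $\lambda$ [5]. Generic attacks force the column weight $v$ and the error weight $t$ to be of order $\lambda$. The design question is then how small the block size $r$, which is the length of the public key, can be.

Baldelli, Baldi, Chiaraluce and Santini [6] proposed BF-Max and derived a formula for its DFR with exactly $t$ iterations. They assume that the counters are independent binomial variables and that the residual error stays uniform after correct flips. They leave open the case of more iterations, where wrong flips can be repaired. In later simulations with $2t$ iterations, BF-Max outperformed the decoders of BIKE on errors close to near-codewords [7].

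Other analyses of several BF iterations on these codes also give model-based estimates [8]–[11]. Unconditional bounds are available for one iteration [12], [13]. In particular, Tillich [12] showed that one iteration corrects any $\lfloor v/(2\mu)\rfloor$ errors. With $v,t=\Theta(\lambda)$, this requires $r=\Omega(\lambda^2)$. Lower bounds valid for all decoders appear in [14].

For unstructured matrices, the expansion argument of Sipser and Spielman [15] reaches order $r/v$ errors. Lu, Wang, Zhang and Ren [16, Thm. 10] obtain the additional factor $(\frac14-\varepsilon)\ln v$ for steepest single-bit descent, with independent random rows of polylogarithmic weight. The rows of a QC matrix, however, are all shifts of one row. To our knowledge, no published unconditional analysis of BF decoding of QC codes reaches $r=o(\lambda^2)$.

*Our contribution.* We analyze the entire run of BF-Max on a fixed matrix, including its wrong flips. Only the error is random.

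- Theorem IV.1 proves the general DFR bound stated in the abstract. Its hypotheses on the matrix are given in Definition II.1.
- Theorem V.1 deduces DFR at most $2^{-\lambda}$ with $r=O(\lambda^2/\log\lambda)$, for $v,t=\Theta(\lambda)$ and each double-circulant key that passes an efficient test.
- Theorem V.2 determines the order of the failure exponent for almost all such keys when $v=\Theta(\sqrt r)$ and $t\ge v$ is in the range of Theorem IV.1.
- Theorem V.3 shows that the extra iterations are necessary at the parameters of Theorem V.1.

All results are asymptotic and do not certify a concrete parameter set. We use the syndrome weight as a potential, as in [15]. Our counting argument borrows the idea of a reproducible greedy procedure from the container method [17], [18].

## II. Notation and background

Products of real vectors are taken entrywise. We write $\mathbf 1$ for the all-one vector and $\mathbf 1_J$ for the indicator of a set $J$. Asymptotic notation refers to a sequence of matrices with $v\to\infty$, and inequalities are asserted for $v$ large enough.

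### A. MDPC codes

Let $\mathbf H\in\mathbb F_2^{r\times n}$ have constant column weight $v$ and constant row weight $w$. Columns are called *positions* and rows are called *checks*. The support of column $x$ is $N(x)$, and $N(K)=\bigcup_{x\in K}N(x)$. Put
$$p=\frac vr=\frac wn,\qquad M=\frac1p,\qquad \mu=\max_{x\ne x'}|N(x)\cap N(x')|.$$
Averaging over $x'$ gives $\mu\ge v(w-1)/(n-1)\ge pv/2$.

Let $\Lambda$ be the second singular value of $\mathbf H$ over the reals. It is the operator norm of the matrix with columns $b_x=\mathbf 1_{N(x)}-p\mathbf 1$. Hence
$$\sum_x\langle g,b_x\rangle^2\le\Lambda^2\|g\|_2^2\qquad\text{for all }g\in\mathbb R^r.\tag{1}$$

**Definition II.1.** A sequence of regular matrices is *admissible* if
$$n=v^{2+o(1)},\qquad r=v^{2+o(1)},\qquad \mu\le v^{o(1)},\qquad \Lambda\le v^{1/2+o(1)}.$$

For such matrices, $w$ and $M$ are both $v^{1+o(1)}$.

**Definition II.2.** A matrix is *$(k,h,\alpha)$-separated* if $|N(K)\cap N(R)|\le\alpha kv$ for all disjoint sets of positions $K,R$ with $|K|=k$ and $|R|\le h$.

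Every matrix has this property when $h\le\alpha v/\mu$.

### B. BF-Max decoding

The error support $E$ is a uniformly random set of $t$ positions. The *residual* $X$ is the set of positions where the current error estimate is wrong, so initially $X=E$. Let $y_X\in\{\pm1\}^r$ be its syndrome in sign form, with $-1$ on the unsatisfied checks. If $\sigma_x$ counts the unsatisfied checks in $N(x)$, put
$$\varphi_x(X)=\langle\mathbf 1_{N(x)},y_X\rangle=v-2\sigma_x.$$

Each iteration of BF-Max flips a position minimizing $\varphi_x(X)$. Ties may be broken in any way. The decoder stops when the syndrome is zero or after $\mathtt{IterMax}$ iterations. It *fails* unless it returns the true error. A flip of a position outside $X$ is called *wrong*.

We normalize syndromes by setting
$$Y_X=(1-2p)^{-|X|}y_X.$$
Then $Y_{X\cup X'}=Y_XY_{X'}$ for disjoint sets, $\|Y_X\|_\infty\le e^{3p|X|}$, and
$$Y_{\{x\}}-\mathbf 1=-\frac{2b_x}{1-2p}.\tag{2}$$
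If $|K|\le M$, then $(1-2p)^{-|K|}\le1+7p|K|\le 8$. Therefore, entrywise,
$$|Y_K-\mathbf 1|\le9,\qquad |Y_K-\mathbf 1|\le7p|K|+9\cdot\mathbf 1_{N(K)}.\tag{3}$$

## III. BF-Max: controlling all residual errors

In this section and the next, $\mathbf H$ is admissible, $\varepsilon\in(0,\frac14)$ is fixed, and
$$\varepsilon M\le t\le\left(\tfrac14-\varepsilon\right)M\ln v.\tag{4}$$
We set
$$\eta=\varepsilon/4,\quad \beta=7/\eta,\quad Q=nv^{-\eta},\quad k=\lceil v^{1-3\eta}\rceil,\quad \omega=\lceil v^{1-\eta}\rceil.$$
The upper bound in (4) gives
$$\|Y_S\|_\infty\le v^{1/2-4\eta}\qquad\text{whenever }|S|\le t.\tag{5}$$

### A. Main intuition

The errors that survive some iterations are selected by the decoder, so they need not be uniform. We therefore prove a statement about *all* subsets $S\subseteq E$: suitable sums of $k$ counters stay close to their expected values. Such a sum has the form $\langle f,Y_S\rangle$.

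By (1), adding a position to $S$ barely changes this quantity, unless the position belongs to a short list. A random $E$ has only $O(M)$ elements in such lists, even when all $2^t$ subsets are considered. These exceptional elements may nevertheless have a large effect.

We move small groups of them into $f$ and repeat the argument, which produces a tree. Its key property is that a whole path from the root removes only $O(M)$ positions. As a result, the total weight at depth $\ell$ decays like $O(1)^\ell/\ell!$.

### B. Two lemmas

**Lemma III.1.** Let $b_0\ge v^{1-o(1)}$, and let $\mathcal E$ be a family of $t$-sets. Suppose each member is a disjoint union $E'\cup D$ with $|D|=b\ge b_0$, where $D$ is one of at most $Z(Q\ln v)^b/b!$ sets determined by $E'$ and $b$. Then
$$\Pr[E\in\mathcal E]\le Zv^{-(\eta-o(1))b_0}.$$

*Proof.* We have $\binom n{t-b}/\binom nt\le(t/(n-t))^b$ and $b!\ge(b/e)^b$. The probability is thus at most
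$$Z\sum_{b\ge b_0}\left(\frac{e\,t\,Q\ln v}{b(n-t)}\right)^b.$$
Since $t/b_0\le v^{o(1)}$, each base is at most $v^{-\eta+o(1)}$. ∎

Consider a vector $g\in\mathbb R^r$ together with a number $a$ such that
$$\|g\|_\infty\le v^{\eta/2},\qquad\|g\|_1\le a,\qquad a>v^{1+2\eta}.\tag{6}$$
Suppressing $a$ from the notation, define
$$\mathcal H_g=\{x:\langle|g|,\mathbf 1_{N(x)}\rangle>2pa\},$$
$$\mathcal L_g(G)=\{x:|\langle gY_G,Y_{\{x\}}-\mathbf 1\rangle|>v^{-3\eta}\sqrt a\}.$$

For a set $S$, start from $G=S\cap\mathcal H_g$. While $S\setminus G$ has an element outside $\mathcal L_g(G)$, add the smallest such element to $G$. Call the final set $\operatorname{core}_g(S)$.

**Lemma III.2.** Under (6), the following hold.

1. $|\mathcal H_g|\le Q$, and $|\mathcal L_g(G)|\le Q$ whenever $|G|\le t$.
2. Let $|S|\le t$, $G=\operatorname{core}_g(S)$ and $T=S\cap\mathcal H_g$. Then
$$S\setminus G\subseteq\mathcal L_g(G)\setminus\mathcal H_g,\qquad|\langle g,Y_G-Y_T\rangle|\le tv^{-3\eta}\sqrt a.$$
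Moreover, $\operatorname{core}_g(S')=G$ whenever $G\subseteq S'\subseteq S$.
3. If $|K|\le M$ and $K\cap\mathcal H_g=\varnothing$, then $\|g(Y_K-\mathbf 1)\|_1\le25p|K|a$.

*Proof.* We have $\|g\|_2^2\le v^{\eta/2}a$. Every $x\in\mathcal H_g$ satisfies $\langle|g|,b_x\rangle>pa$, so (1) gives
$$|\mathcal H_g|\le\Lambda^2v^{\eta/2}M^2/a\le v^{2-3\eta/2+o(1)}\le Q.$$
Likewise, (1), (2) and (5) give
$$|\mathcal L_g(G)|\le\frac{5\Lambda^2\cdot v^{\eta/2}a\cdot v^{1-8\eta}}{v^{-6\eta}a}\le v^{2-3\eta/2+o(1)}\le Q.$$

In part 2, the inclusion follows from the starting set and the stopping rule. Each added element changes $\langle g,Y_G\rangle$ by at most $v^{-3\eta}\sqrt a$. Deleting elements that are never added does not alter the run.

For part 3, (3) bounds the norm by $7p|K|a+9|K|\cdot2pa$. ∎

### C. Reduction to small subsets

Define
$$\Delta(f,S)=\max\{|\langle f,Y_U-\mathbf 1\rangle|:U\subseteq S,\ |U|\le(\beta+2)M\}.$$

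**Proposition III.1.** There are constants $C_d$ and $\theta_d$ for $d\ge0$, depending only on $\varepsilon$ and $d$ and with $\theta_d\to0$ as $d\to\infty$, such that the following holds.

Let $\mathcal F$ be a fixed family of at most $\exp(v^{1-\eta/2})$ pairs $(f,a)$ with $\|f\|_\infty\le1$ and $\|f\|_1\le a\le v^2$. With probability at least $1-v^{-M}$, all $(f,a)\in\mathcal F$, all $S\subseteq E$ and all $d$ satisfy
$$|\langle f,Y_S-\mathbf 1\rangle|\le\theta_da+C_d\Delta(f,S)+v^{1-2\eta}\sqrt a.\tag{7}$$

*Proof.* If $a\le v^{1+2\eta}$, then (5) bounds the left side by $2v^{1-3\eta}\sqrt a$. Otherwise, let $L\ge1$ be the least integer with $(L!)^2\ge av^{-1-2\eta}$. Then $L=O(\ln v/\ln\ln v)$, so any constant raised to the power $L$ is $v^{o(1)}$. Put
$$a_\ell=\frac{25^\ell a}{(\ell!)^2}\quad(0\le\ell\le L),\qquad k_\ell=\lfloor M/\ell^2\rfloor\quad(1\le\ell\le L).$$
Note that $k_\ell\ge M/(2\ell^2)$ and $\sum_\ell k_\ell\le2M$.

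*Step 1: the tree.* Nodes are pairs $(g,S')$, and the root is $(f,S)$. Every node at depth $\ell$ will satisfy
$$\|g\|_\infty\le9^\ell,\qquad\|g\|_1\le a_\ell.\tag{8}$$
For $\ell<L$, the pair $(g,a_\ell)$ then satisfies (6).

At such a node, let $G=\operatorname{core}_g(S')$. Split $S'\setminus G$, in increasing order, into groups $K^{(1)},K^{(2)},\dots$ of size $k_{\ell+1}$, the last possibly smaller. The $i$-th child is
$$(g^{(i)},S^{(i)})=\Big(g\,(Y_{K^{(i)}}-\mathbf 1),\ S'\setminus(K^{(1)}\cup\dots\cup K^{(i)})\Big).$$
It satisfies (8) by (3) and Lemma III.2(3). Telescoping gives
$$\langle g,Y_{S'}\rangle=\langle g,Y_G\rangle+\sum_i\langle g^{(i)},Y_{S^{(i)}}\rangle.$$
Applying this throughout the tree yields
$$\langle f,Y_S\rangle=\sum_{\text{depth}<L}\langle g,Y_{\operatorname{core}_g(S')}\rangle+\sum_{\text{depth}=L}\langle g,Y_{S'}\rangle.\tag{9}$$

*Step 2: a bound along every path.* We claim that, with probability at least $1-v^{-M}$, every node $(g,S')$ of every such tree satisfies
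$$|S\setminus S'|<\beta M,\qquad\text{and}\qquad|E\cap\mathcal H_g|<\beta M\ \text{ if its depth is below }L.\tag{10}$$

Along a path $(g_0,S_0),\dots,(g_\ell,S_\ell)$ from the root, we have
$$g_i=f\prod_{s\le i}(Y_{K_s}-\mathbf 1),\qquad|K_s|\le k_s.\tag{11}$$
The vectors are therefore specified by $(f,a)$, $\ell$ and $K_1,\dots,K_\ell$. Independently of $E$, there are at most $|\mathcal F|(1+\ln v)(n+1)^{2M}=v^{(4+o(1))M}$ specifications. We count only those satisfying (8).

If $|E\cap\mathcal H_g|\ge\beta M$, take $D=E\cap\mathcal H_g$. Lemma III.1 applies with $Z=v^{5M}$.

Suppose instead that $D=S_0\setminus S_\ell$ has size $b\ge\beta M$. Given $E'=E\setminus D$, we recover $D$ as follows. First specify the vectors and the set $S_\ell\subseteq E'$. Since $2^t\le v^{M/4}$, this takes at most $v^{5M}$ choices. Then recover $S_{\ell-1},\dots,S_0$ in this order. By Lemma III.2(2),
$$S_{i-1}\setminus S_i\subseteq\mathcal L_{g_{i-1}}\big(\operatorname{core}_{g_{i-1}}(S_i)\big).$$
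This list has size at most $Q$ and is known once $S_i$ is known. The number of remaining choices is at most
$$\sum_{b_1+\dots+b_\ell=b}\ \prod_i\frac{Q^{b_i}}{b_i!}=\frac{(\ell Q)^b}{b!}\le\frac{(Q\ln v)^b}{b!}.$$

Lemma III.1 again applies with $Z=v^{5M}$. Each of the two bad events has probability at most $v^{5M-(7-o(1))M}$, which proves the claim. From now on we assume (10).

*Step 3: counting nodes.* A node at depth $\ell$ is determined by its child indices $i_1,\dots,i_\ell$. By (10), $\sum_s(i_s-1)k_s\le\beta M$. The boxes $\prod_s[(i_s-1)k_s,i_sk_s)$ are disjoint and lie in the simplex $\{z\ge0:\sum_sz_s\le(\beta+2)M\}$. Comparing volumes, the number of nodes at depth $\ell$ is at most
$$\frac{((\beta+2)M)^\ell}{\ell!\,k_1\cdots k_\ell}\le C^\ell\,\ell!,\qquad C=2\beta+4.$$

*Step 4: summing.* By (5), (8) and the choice of $L$, the last sum in (9) has absolute value at most
$$C^LL!\,a_Lv^{1/2-4\eta}\le v^{1-3\eta+o(1)}\sqrt a.$$
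In the first sum, replace each core by $T=S'\cap\mathcal H_g$. By Lemma III.2(2), the total change is at most
$$\sum_{\ell<L}C^\ell\ell!\,tv^{-3\eta}\sqrt{a_\ell}\le v^{1-3\eta+o(1)}\sqrt a.$$

It remains to bound the terms $\langle g,Y_T\rangle$, where $|T|\le\beta M$. Each has absolute value at most $e^{3\beta}a_\ell$. Depths above $d$ therefore contribute at most $\theta_da$, where
$$\theta_d=e^{3\beta}\sum_{\ell>d}\frac{(25C)^\ell}{\ell!}.$$

At depth $1\le\ell\le d$, the sets $T,K_1,\dots,K_\ell$ are disjoint subsets of $S$ of total size at most $(\beta+2)M$. Expanding (11), and using that the signs sum to zero, gives
$$\langle g,Y_T\rangle=\sum_{I\subseteq\{1,\dots,\ell\}}(-1)^{\ell-|I|}\big\langle f,\ Y_{T\cup\bigcup_{s\in I}K_s}-\mathbf 1\big\rangle.$$
This has absolute value at most $2^\ell\Delta(f,S)$. The root term differs from $\langle f,\mathbf 1\rangle$ by at most $\Delta(f,S)$. Thus (7) holds with $C_d=\sum_{\ell\le d}(2C)^\ell\ell!$. ∎

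### D. Sums of counters

A *probe* consists of a set $K$ of $k$ positions and, for each $x\in K$, a set $W_x$ of at most $2\omega$ positions with $x\notin W_x$. Its vector is
$$f=\sum_{x\in K}\mathbf 1_{N(x)}\,y_{W_x}.$$
The sets $W_x$ will let us read different counters at different iterations.

**Proposition III.2.** For every $\gamma>0$ there is $\alpha=\alpha(\varepsilon,\gamma)\in(0,1)$ with the following property. Suppose $\mathbf H$ is $(k,h,\alpha)$-separated, where $v^{1-o(1)}\le h\le\alpha M$. Fix a family of $n^{O(\omega)}$ probes. With probability at least $1-v^{-\eta h/2}$, every probe in the family and every $S\subseteq E\setminus K$ satisfy
$$|\langle f,Y_S\rangle-kv|\le\gamma kv.\tag{12}$$

*Proof.* At most $2\omega\mu$ checks of $N(x)$ belong to $N(W_x)$. Hence $\langle f,\mathbf 1\rangle=(1-o(1))kv$, and it suffices to bound $\langle f,Y_S-\mathbf 1\rangle$.

Let $d_j$ count the positions of $K$ in check $j$. Then $|f(j)|\le d_j$ and $\sum_jd_j(d_j-1)\le\mu k^2$. Write
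$$f=f_0+\sum_{s=1}^{\lceil\log_2k\rceil}2^sf_s,$$
where $f_0$ is supported on $\{d_j=1\}$ and $f_s$ on $\{2^{s-1}<d_j\le2^s\}$. All pieces have entries of absolute value at most one. Their $\ell_1$ norms are at most $a^{(0)}=kv$ and $a^{(s)}=4^{1-s}\mu k^2$, respectively. Apply Proposition III.1 to the pairs $(f_s,a^{(s)})$ of all probes.

For $s\ge1$, take $d=0$ and use the trivial bound $\Delta(f_s,S)\le(e^{3(\beta+2)}+1)a^{(s)}$. Together, these pieces contribute
$$O\big(\mu k^2+k\sqrt\mu\,v^{1-2\eta}\ln v\big)=o(kv).$$

The pair $(f_0,kv)$ satisfies (6). We require two more events, for all probes:

- $|E\cap\mathcal H_{f_0}|<h$;
- $|(E\setminus G)\cap\mathcal L_{f_0}(G)|<\alpha M$ for every $G\subseteq E$ with $|G|\le(\beta+2)M$.

Lemma III.1 bounds the failure probability of the first with $Z=n^{O(\omega)}=v^{o(h)}$. For the second we also specify $G\subseteq E'$. This takes $\exp(O(M\ln\ln v))$ choices, so $Z=v^{o(M)}$. Including Proposition III.1, the total failure probability is at most $v^{-M}+2v^{-(\eta-o(1))h}\le v^{-\eta h/2}$.

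Now take $U\subseteq S$ with $|U|\le(\beta+2)M$. Put $G=\operatorname{core}_{f_0}(U)$, $T=U\cap\mathcal H_{f_0}$ and $R=U\setminus G$. Then $|T|<h$ and $|R|<\alpha M$. Lemma III.2 gives
$$|\langle f_0,Y_U-Y_G\rangle|\le\|Y_G\|_\infty\|f_0(Y_R-\mathbf 1)\|_1\le25e^{3(\beta+2)}\alpha kv,$$
as well as $|\langle f_0,Y_G-Y_T\rangle|=o(kv)$. Since $T$ and $K$ are disjoint, (3) and separation give
$$|\langle f_0,Y_T-\mathbf 1\rangle|\le7p|T|kv+9|N(K)\cap N(T)|\le16\alpha kv.$$

Thus $\Delta(f_0,S)\le(25e^{3(\beta+2)}+17)\alpha kv$. The last term of (7) is $v^{1-2\eta}\sqrt{kv}=o(kv)$. Choose first $d$ and then $\alpha$ so that each of the other two terms is at most $\gamma kv/3$. ∎

## IV. BF-Max: bounding the DFR

**Theorem IV.1.** For each $\varepsilon\in(0,\frac14)$ there are $c,\alpha>0$ such that the following holds. Let $\mathbf H$ be admissible, let $t$ satisfy (4), and let $\mathtt{IterMax}\ge(1+\varepsilon)t$. Then, for $v$ large enough and any tie-breaking rule, BF-Max has
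$$\mathrm{DFR}\le\exp\left(-c\,\frac{v\ln v}{\mu}\right).$$
More generally, if $\mathbf H$ is $(k,h,\alpha)$-separated with $k=\lceil v^{1-3\varepsilon/4}\rceil$ and $v^{1-o(1)}\le h\le\alpha M$, then $\mathrm{DFR}\le v^{-\varepsilon h/8}$.

*Proof.* The first statement follows from the second with $h=\alpha v/(2\mu)$. This is at most $\alpha M$ because $\mu\ge pv/2$.

For the second, put $\gamma=\varepsilon^2/10$ and take $\alpha$ from Proposition III.2. Consider all probes that can be obtained as follows. Start from a set of at most $2\omega$ positions and apply a sequence of at most $\omega$ flips to it. For each $x\in K$, let $W_x$ be one of the sets encountered, with $x$ removed. There are $n^{O(\omega)}$ such probes. We show that decoding succeeds whenever all of them satisfy (12).

Run the decoder with no iteration limit. Let $B$ be the set of positions that have undergone a wrong flip, so that $X\subseteq E\cup B$. Interrupt the run if $|B|$ reaches $\omega$.

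*Step 1: estimates in each state.* Put $\Phi(X)=\langle\mathbf 1,y_X\rangle$ and $\delta=(1-2p)^{|X|}$. We claim that every nonempty residual encountered satisfies
$$|\Phi(X)-r\delta|\le2\gamma r\delta,\qquad\min_x\varphi_x(X)\le-(1-2\gamma)v\delta.\tag{13}$$
Write $S=X\cap E$ and $W=X\setminus E$. Then $|W|\le\omega$ and $\delta\ge v^{-1/2}$. Note also that $(1-2p)^{2\omega}=1-o(1)$.

For any $k$-set $K$ disjoint from $X$, use the probe with $W_x=W$. By (12), the average of $\varphi_x(X)$ over $K$ is within $(\gamma+o(1))v\delta$ of $v\delta$. The same therefore holds for the average over all $x\notin X$. The positions in $X$ contribute at most $|X|v=o(nv\delta)$ in absolute value to $\sum_x\varphi_x(X)=w\Phi(X)$. Since $nv=wr$, the first inequality follows.

If $|S|\ge k$, take $K\subseteq S$ and $W_x=(W\cup K)\setminus\{x\}$. Then
$$\sum_{x\in K}\varphi_x(X)=-(1-2p)^{|S|-k}\langle f,Y_{S\setminus K}\rangle,$$
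and (12) gives the second inequality. If $|S|<k$, then $|X|\le2\omega$, and any $x\in X$ has $\varphi_x(X)\le-v+4\mu\omega=-(1-o(1))v$. This proves (13).

In particular, no nonempty residual encountered has zero syndrome.

*Step 2: the length of the run.* Flipping $x$ changes $\Phi$ by $-2\varphi_x(X)$. By (13), each iteration multiplies $\Phi$ by at least
$$1+2p\,\frac{1-2\gamma}{1+2\gamma}\ge e^{2p(1-5\gamma)}.$$
Initially $\Phi\ge r\exp(-3\gamma-2pt(1+\gamma))$, and always $\Phi\le r$. Since $M\le t/\varepsilon$, the run succeeds or is interrupted within
$$\frac{(1+\gamma)t+\frac32\gamma M}{1-5\gamma}\le(1+\varepsilon)t$$
iterations.

*Step 3: interruption is impossible.* Suppose $|B|$ reaches $\omega$. Divide the run into blocks of $\omega$ consecutive iterations, the last possibly shorter. There are at most $v^{\eta+o(1)}$ blocks. One of them contains the first wrong flips of at least $v^{1-2\eta-o(1)}\ge k$ distinct positions. Let $K$ consist of $k$ of these positions.

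Let $P$ be the union of the final set $B$ with the positions flipped in this block. Then $|P|\le2\omega$. During the block, $S=X\setminus P$ is constant and is contained in $E\setminus K$.

For $x\in K$, let $X_x$ be the residual just before the first wrong flip of $x$, and put $W_x=X_x\cap P$. This is one of our probes, so
$$\sum_{x\in K}\varphi_x(X_x)=(1-2p)^{|S|}\langle f,Y_S\rangle>0.$$
However, BF-Max selected $x$ in state $X_x$, so every summand is negative by (13). This is a contradiction. ∎

**Remark IV.1.** The mean deviation of a counter from $v/2$ is about $ve^{-2pt}/2$. At $t=\frac14M\ln v$ it falls to order $\sqrt v$, the scale of binomial fluctuations. This suggests that the constant $\frac14$ is sharp, but we do not prove a converse.

## V. BF-Max: quasi-cyclic codes

Let $r$ be prime. A *key* is a pair of $v$-subsets $A_0,A_1\subseteq\mathbb Z_r$. Its matrix has two circulant blocks, whose columns have supports $x+A_0$ and $x+A_1$ for $x\in\mathbb Z_r$. Thus $n=2r$ and $w=2v$. A random key consists of two independent uniform subsets.

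### A. Key size

**Lemma V.1.** For a random key and any integer $m\ge1$,
$$\Pr[\Lambda^2>16v\ln r]\le\frac8r,\qquad\Pr[\mu\ge3m]\le3r\left(\frac{ev^2}{rm}\right)^m.$$

*Proof.* Diagonalizing the circulant blocks gives
$$\Lambda^2=\max_{\xi\ne0}\sum_{b=0}^1\Big|\sum_{a\in A_b}e^{2\pi ia\xi/r}\Big|^2.$$
Each real or imaginary part is a sum of $v$ samples, drawn without replacement from a mean-zero population in $[-1,1]$. By Hoeffding's inequality [19], its absolute value exceeds $s$ with probability at most $2e^{-s^2/(2v)}$. Take $s=2\sqrt{v\ln r}$ and sum over the $4(r-1)$ cases.

If $|A_b\cap(A_b+d)|\ge3m$ with $d\ne0$, then $A_b$ contains $m$ disjoint pairs $\{x,x+d\}$. This has probability at most $\binom rmp^{2m}\le(ev^2/(rm))^m$. The same bound applies to $|A_0\cap(A_1+d)|\ge m$. There are fewer than $3r$ cases. ∎

**Theorem V.1.** Let $v,t=\Theta(\lambda)$. There are constants $C,\kappa>0$ such that the following holds for large $\lambda$ and every prime $r$ between $C\lambda^2/\ln\lambda$ and $2C\lambda^2/\ln\lambda$. A random key passes the test
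$$\Lambda^2\le16v\ln r,\qquad\mu<3\lceil\kappa\ln r\rceil\tag{14}$$
with probability at least $1-11/r$. For every key that passes, BF-Max with $\mathtt{IterMax}\ge9t/8$ has $\mathrm{DFR}\le2^{-\lambda}$.

*Proof.* Take $c$ from Theorem IV.1 with $\varepsilon=1/8$. Choose $\kappa$ so that $cv/(7\kappa)\ge\lambda\ln2$. Then choose $C$ so large that
$$v^2/r\le\kappa e^{-1-2/\kappa}\ln r\qquad\text{and}\qquad t\le\tfrac18M\ln v.$$
Also $t\ge M/8$, because $M=O(\lambda/\ln\lambda)$.

Lemma V.1 bounds the rejection probability by $8/r+3/r$. Accepted keys have $\mu\le7\kappa\ln v$, so Theorem IV.1 gives the DFR bound. Every sequence of accepted keys is admissible, so one threshold on $\lambda$ works for all of them. ∎

The test needs only Fourier transforms and cyclic correlations of $A_0$ and $A_1$. Rejecting the keys that fail it changes the key distribution by at most $11/r$ in statistical distance.

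### B. The error floor

When $v=\Theta(\sqrt r)$, the factor $1/\mu$ can be removed from the exponent for almost all keys. The proof uses random subsampling to shorten a union bound, in the spirit of Maurey's empirical method.

**Lemma V.2.** Let $v=\Theta(\sqrt r)$, and let $k$ be as in Section III. For each $\alpha\in(0,1)$ there is $\zeta>0$ such that a random key is $(k,\zeta v,\alpha)$-separated with probability $1-o(1)$.

*Proof.* By Lemma V.1 we may assume $\mu\le\ln r$. Take $\zeta\le\alpha/16$ and suppose separation fails. Restricting each of the two sets to one circulant block, we obtain $K,R\subseteq\mathbb Z_r$ and block supports $A,A'$ with
$$|K|\le k,\qquad|R|\le\zeta v,\qquad|(K+A)\cap(R+A')|\ge\alpha kv/4.$$
For each check in this intersection, fix one quadruple $(x,a,x',a')\in K\times A\times R\times A'$ representing it as $x+a=x'+a'$. If the two blocks coincide, then $x\ne x'$ and hence $a\ne a'$.

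Call $s$ *rich* if $|K\cap(s+A')|\ge k/\ln^3r$, and put $q=\lceil2\ln^3r\rceil$. Distinct translates of $A'$ share at most $\mu$ elements. So $q$ rich translates would cover at least $2k-q^2\mu>k$ elements of $K$, which is impossible. It follows that
$$\sum_{s\text{ rich}}|K\cap(s+A')|\le k+q^2\mu\le2k.$$
A quadruple is determined by $x$, $x'$ and $s=x-a'=x'-a$. Discarding those with rich $s$ thus removes at most $2k|R|\le\alpha kv/8$ quadruples. Each pair $(a,x')$ now occurs in at most $k/\ln^3r$ of them.

Color the elements of the key red or blue at random, treating the two blocks separately. Keep the quadruples with $a$ red and $a'$ blue. Some coloring keeps at least $\alpha kv/32$ quadruples. Each $a$ occurs in at most $k$ of them. Hence at least $\alpha v/64$ red elements occur in at least $\alpha k/64$ quadruples each.

Next form $R'$ by retaining each element of $R$ independently with probability $\rho=1/\ln^2r$. For each of these red elements, the number of its quadruples with $x'\in R'$ has mean at least $\rho\alpha k/64$. Its variance is at most $k/\ln^3r$ times its mean. By Chebyshev's inequality, it is at least half its mean with probability $1-o(1)$. Also, $|R'|\le2\rho\zeta v$ with probability at least $1/2$.

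We can therefore fix such an $R'$ and a set $D\subseteq A$ of $b=\lceil\alpha v/128\rceil$ red elements with
$$|\{x\in K:x+a\in R'+A''\}|\ge\rho\alpha k/128\qquad\text{for all }a\in D.\tag{15}$$
Here $A''=A\setminus D$ if the blocks coincide, and $A''=A'$ otherwise.

We now bound the probability that such a configuration exists. Fix the blocks, $K$ and $R'$, which takes at most $4(r+1)^{k+2\rho v}=e^{o(v)}$ choices. Draw $A$ as an ordered sample, choose the indices of $D$ in at most $2^v$ ways, and reveal the rest of the key.

The set $A''$ is now known. By double counting, at most $256\zeta v^2/\alpha$ elements $a\in\mathbb Z_r$ satisfy the inequality in (15). The total probability is therefore at most
$$e^{o(v)}\,2^v\left(\frac{256\zeta v^2}{\alpha(r-v)}\right)^b.$$
This is $o(1)$ for small enough $\zeta$. ∎

**Theorem V.2.** Fix $\varepsilon\in(0,\frac14)$. Let $v=\Theta(\sqrt r)$, and let $t\ge v$ satisfy (4). For all but an $o(1)$ fraction of keys, BF-Max with $\mathtt{IterMax}\ge(1+\varepsilon)t$ has
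$$\mathrm{DFR}=\exp\big(-\Theta(\sqrt r\ln r)\big).$$
For every key, every decoder has DFR at least $\exp(-O(\sqrt r\ln r))$.

*Proof.* The upper bound follows from Lemmas V.1 and V.2 and Theorem IV.1, with $h=\min\{\zeta v,\alpha M\}=\Theta(v)$.

The lower bound is the known argument from low-weight codewords; see [14]. The word supported on $A_1$ in the first block and on $A_0$ in the second is a codeword of weight $2v$. Adding it to an error that meets it in exactly $v$ positions preserves both weight and syndrome. Any decoder thus fails on at least half of these errors. Their probability is at least $n^{-v}(1-t/(n-2v))^v\ge(2n)^{-v}$. ∎

### C. The need for extra iterations

**Theorem V.3.** Fix $\varepsilon\in(0,\frac14)$. For every admissible sequence of keys and every $t$ with $\varepsilon M\ln v\le t\le M\ln v$, BF-Max with $\mathtt{IterMax}=t$ has, for large $v$,
$$\mathrm{DFR}\ge\exp(-v^{1-\varepsilon/3}).$$
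In particular, at the parameters of Theorem V.1, every accepted key has DFR $2^{-o(\lambda)}$ with $t$ iterations.

*Proof.* One wrong flip forces failure. Fix a position $x_0$ and put $m=\lceil v^{1-\varepsilon/2}\rceil=o(t)$. We show that at least half of all $(t-m)$-sets $E_0$ extend to an error on which the first flip is a wrong flip of $x_0$.

Let $I(j,j')$ count the positions common to checks $j$ and $j'$. Then $I(j,j)=w$, and the circulant structure gives $I(j,j')\le2\mu$ for $j\ne j'$. Write $y=y_{E_0}$. We claim that, with probability $1-o(1)$, all positions $z$ and checks $j$ satisfy
$$\Big|\sum_{j'\in N(z)}y(j')\Big|\le v^{1-\varepsilon},\qquad\Big|\sum_{j'\in N(z)\setminus\{j\}}I(j,j')y(j')\Big|\le v^{1-\varepsilon}.\tag{16}$$

To prove this, first include each position in $E_0$ independently with probability $(t-m)/n$. Fix an even integer $q>7/\varepsilon$. The binary sum of $i\le q$ distinct rows has weight $(1-o(1))iw$. The product of their signs therefore has mean in $[0,v^{-2\varepsilon i+o(1)}]$.

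There are $O(v^{(q+i)/2})$ tuples in $N(z)^q$ in which exactly $i$ checks occur an odd number of times. Each sum in (16) thus has $q$-th moment at most $v^{(1-2\varepsilon)q+o(1)}$, and violates its bound with probability at most $v^{-\varepsilon q+o(1)}$. There are $v^{4+o(1)}$ sums. Conditioning on the most likely size, $|E_0|=t-m$, costs a factor of at most $n+1$. The claim follows.

Fix $E_0$ satisfying (16) with $x_0\notin E_0$. Let $J$ be the set of satisfied checks in $N(x_0)$, so $|J|=(\frac12+o(1))v$. Define a distribution $\pi$ on positions by choosing a uniform check of $J$ and then a uniform position of that check. Then $\pi(x_0)=1/w$, and $\pi(z)\le v^{-2+o(1)}$ for $z\ne x_0$.

A sample lies in check $j'$ with probability
$$\pi_{j'}=\frac1{|J|w}\sum_{j\in J}I(j,j')\le v^{-1+o(1)}.$$
Separating the terms with $j=j'$ and using (16), we get
$$\sum_{j'\in N(z)}y(j')\pi_{j'}=\frac{|J\cap N(z)|}{|J|}+o(1).$$
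This is $1+o(1)$ for $z=x_0$ and $o(1)$ otherwise.

Draw $x_1,\dots,x_m$ independently from $\pi$, and put
$$F_z=\Big\langle\mathbf 1_{N(z)},\ y\prod_{1\le i\le m:\ x_i\ne z}y_{\{x_i\}}\Big\rangle.$$
Its mean is $\sum_{j'\in N(z)}y(j')(1-2\pi_{j'}+2\pi(z))^m$. Expanding the powers to first order leaves a total error of at most $m^2v^{-1+o(1)}=o(m)$. By (16), the mean is therefore $-(2+o(1))m$ for $z=x_0$ and $o(m)$ otherwise.

Changing one sample changes $F_z$ by at most $4\mu$. By the bounded differences inequality [20], $F_z$ deviates from its mean by at least $m/2$ with probability at most $2e^{-m/(32\mu^2)}$. Moreover, the samples are distinct and avoid $E_0\cup\{x_0\}$, except with probability at most $m/w+mt\,v^{-2+o(1)}=o(1)$.

Hence some choice gives a $t$-set $E=E_0\cup\{x_1,\dots,x_m\}$ with $x_0\notin E$, such that
$$\varphi_{x_0}(E)=F_{x_0}<-m,\qquad|\varphi_z(E)|=|F_z|<m\quad(z\ne x_0).$$
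On this error, BF-Max wrongly flips $x_0$.

Each $t$-set contains $\binom tm$ sets of size $t-m$. Consequently,
$$\mathrm{DFR}\ge\frac{\binom n{t-m}}{2\binom tm\binom nt}\ge\frac{n^{-m}}2\ge\exp(-v^{1-\varepsilon/3}).$$
At the parameters of Theorem V.1, $t/(M\ln v)$ is bounded below by a positive constant, which gives the last statement. ∎

## VI. Conclusion

We have bounded the DFR of BF-Max on each admissible matrix, with no assumption on the counters or the residual errors. For double-circulant keys that pass an efficient test, a DFR of $2^{-\lambda}$ is reached asymptotically at block size $O(\lambda^2/\log\lambda)$. At this size the decoder must be allowed to repair wrong flips.

Two questions remain. One is whether the constant $\frac14$ is sharp. The other is to obtain useful finite-length constants. The category 1 parameters of BIKE have $tv/(r\ln v)\approx0.18$, which is below $\frac14$, but our estimates give no numerical guarantee at that length.
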